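# The Price of Orthogonality in Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust principal component analysis asks for an orthogonal projection $\Pi$ such that $\|A-A\Pi\|_p\le\alpha\cdot\mathsf{OPT}_k(A)$, where $A\in\mathbb R^{n\times d}$, $\|\cdot\|_p$ is the entrywise $\ell_p$-norm with $p\in[1,2)$, and $\mathsf{OPT}_k(A)$ is the error of the best rank-$k$ approximation. We ask which factors $\alpha$ are possible when $\Pi$ may have rank $r\ge k$. For fixed $k$ and $r$, the answer is $\Theta(d^{(1/p-1/2)/\lfloor r/k\rfloor})$. For $p=1$, we determine it up to absolute constants for all $k\le r\le ck\ln(d/k)$, a range over which it falls from $\sqrt d$ to $\sqrt k$. A constant factor requires rank $2^{\Omega(k)}\ln d$ for large $d$, and rank $2^{O(k\ln 2k)}\ln d$ suffices. Our lower bounds rule out a guarantee stated by Arora, Braverman and Upadhyay, even without privacy. On the positive side, pure differential privacy costs only a factor $1+\eta$ in $\alpha$ and an additive error that depends neither on $n$ nor on the size of the entries.

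## 1 Introduction

In the Frobenius norm, low-rank approximation and principal component analysis (PCA) are the same problem: the best rank-$k$ approximation of $A$ is $A\Pi$ for an orthogonal projection $\Pi$. When the data contain gross outliers, it is common to measure the error instead by $\|B\|_p=(\sum_{a,i}|B_{ai}|^p)^{1/p}$ with $p\in[1,2)$ [12, 15, 17]. The two problems then separate, because the point of a subspace nearest to a row is no longer its orthogonal projection.

A projection is an attractive output when the data are sensitive, since its size does not grow with the number of rows. For this reason, Arora, Braverman and Upadhyay [2] proposed to release an *orthogonal* projection that competes with the best *unrestricted* rank-$k$ matrix, under the following constraint.

**Definition 1** ([7]). A randomized algorithm $\mathcal M$ is $\varepsilon$-differentially private if $\Pr[\mathcal M(A)\in S]\le e^\varepsilon\Pr[\mathcal M(A')\in S]$ for every measurable $S$ and all neighbors $A,A'$.

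As in [2], matrices are neighbors if $\|A-A'\|_1\le1$, and their entries are unbounded.

This formulation raises a question that comes before privacy or running time: does such a projection exist? Let $v=(1,(d-1)^{-1/2},\dots,(d-1)^{-1/2})$, and let $A$ have the two rows $tv$ and $e_1$. Then $\mathsf{OPT}_1(A)\le1$. As $t\to\infty$, any rank-one orthogonal projections with bounded error converge to the projection onto $v$. That projection sends $e_1$ to $v/2$, so its error is at least $\frac12(d-1)^{1/p-1/2}$.

Thus a power of $d$ is unavoidable at rank $k$. We determine how much extra rank is needed to remove it.

### 1.1 Formal Problem Statement and Contributions

Throughout, $\gamma=1/p-1/2$ and $\mathsf{OPT}_k(A)=\min_{\mathsf{rank}(X)\le k}\|A-X\|_p$.

**Definition 2** (Price of orthogonality). For $r\ge k$, let $\alpha_p(k,r,d)$ be the least $\alpha$ such that every matrix $A$ with $d$ columns has an orthogonal projection $\Pi$ of rank at most $r$ with
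$$\|A-A\Pi\|_p\le\alpha\cdot\mathsf{OPT}_k(A).$$

Allowing an additive error $\tau(n,d,k,r,\varepsilon)$ does not lower this factor, because $A$ can be scaled up.

Our main result (Theorem 6) is a formula for the price when $p=1$. Let $L=\lfloor r/k\rfloor$ and $j=(L+1)k-r$. For $k\le r\le ck\ln(d/k)$,
$$\alpha_1(k,r,d)=\Theta\left(\frac{\sqrt{j\,(d/k)^{1/L}+k\,(d/k)^{1/(L+1)}}}{\min\{L,\ \ln(d/k)/L\}}\right),$$
with absolute constants. For every $p\in[1,2)$ we obtain the exact exponent of $d$. Theorem 7 treats constant factors.

Our second contribution concerns privacy. Theorem 8 attains the factor $(1+\eta)\alpha_p(k,r,d)$ privately, for every $r$. Theorem 9 converts the output of any private low-rank approximation algorithm into an orthogonal projection, in polynomial time and without reading the data.

Table 1 compares these results with earlier statements. Theorem 15 of [2] and its local version, Theorem 24, assert a rank-$k$ orthogonal projection with $\alpha=\mathsf{poly}(k,\log nd)$. The example above shows that they cannot hold as stated. The introduction of [2] announces a weaker factor, $\widetilde O(kd)$ for $p=1$, which is consistent with our bounds. The best valid earlier bound that we know for $p=1$ is $O(\sqrt d)$, obtained by minimizing the sum of Euclidean distances (see [17, Section 1]).

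**Table 1:** Factors for orthogonal projections when $p=1$ and $d/k$ is large.

| | Rank | Factor $\alpha$ |
|---|---|---|
| [2, Theorem 15] | $k$ | $\mathsf{poly}(k,\log nd)$, not attainable |
| Sum of distances, see [17] | $k$ | $O(\sqrt d)$ |
| Theorem 6 | $k$ | $\Theta(\sqrt d)$ |
| Theorem 6 | $2k-1$ | $\Theta(\sqrt{d/k}+(kd)^{1/4})$ |
| Theorem 6 | $2k$ | $\Theta((kd)^{1/4})$ |
| Theorem 6 | $\lfloor ck\ln(d/k)\rfloor$ | $\Theta(\sqrt k)$ |
| Theorem 7 | $(Ck)^{k/2}\ln d$ | at most $3$ |

The closest mathematical work is in Banach space theory. Every $k$-dimensional subspace of $\ell_p$ is the range of a projection of norm at most $k^{|\gamma|}$ [11]. The uniform approximation property [16] asks how much rank an operator of bounded norm needs in order to fix a given subspace, and for $L_1$ the required rank is exponential [9]. Those operators need not be orthogonal, and the bounds do not involve $d$. We are not aware of an earlier trade-off between rank and dimension for orthogonal projections.

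## 2 Basic Preliminaries

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{p\to p}$ for the operator norm on $\ell_p$. The orthogonal projection onto $W$ is $\Pi_W$. The space $V|_I$ is obtained from $V$ by zeroing the coordinates outside $I$. Let $\mathcal P_r(V)$ be the set of orthogonal projections of rank at most $r$ whose range contains $V$. The constants $c,C>0$ depend only on $p$ and may change between occurrences. Running times count real arithmetic operations.

**Lemma 3** (McSherry and Talwar [14]). *Let $\mu$ be a probability measure, and let $s_A\ge0$ satisfy $|s_A-s_{A'}|\le1$ pointwise for neighbors $A,A'$. Sampling with $\mu$-density proportional to $e^{-\varepsilon s_A/2}$ is $\varepsilon$-differentially private, and remains so after post-processing.*

**Fact 4** ([5, 8]). *Let $\Gamma$ be an $m\times k$ standard Gaussian matrix with $m\ge k$. Each of the events $\|\Gamma\|>\sqrt m+\sqrt k+t$ and $\sigma_{\min}(\Gamma)<\sqrt m-\sqrt k-t$ has probability at most $e^{-t^2/2}$. If $m=k$, then $\sigma_{\min}(\Gamma)\ge c/\sqrt m$ with probability at least $1/2$.*

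Our analysis starts by restating the problem in terms of subspaces.

**Lemma 5.** *With $V$ ranging over subspaces of $\mathbb R^d$ of dimension at most $k$,*
$$\alpha_p(k,r,d)=\sup_V\ \sup_{E\ne0}\ \min_{\Pi\in\mathcal P_r(V)}\frac{\|E-E\Pi\|_p}{\|E\|_p}.$$
*Moreover, each such $V$ has a distribution $\mathcal D_V$ on $\mathcal P_r(V)$ with $\mathbb E\|x-\Pi x\|_p^p\le\alpha_p(k,r,d)^p\|x\|_p^p$ for all $x$.*

The supplementary material contains the proofs of this lemma and of all the theorems.

## 3 The Price of Orthogonality

In the example of Section 1, the projection spreads an error in one coordinate over $d$ coordinates. A first remedy is to sort the columns by their error, cut them into $L$ blocks of geometrically increasing size, and project each block separately. This uses rank $Lk$ and wastes the remaining $k-j$ dimensions. It is also exposed to errors that lie just after a cut.

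### 3.1 Proposed Algorithm

Algorithm 1 uses two interlaced partitions. One has $L+1$ blocks with $k-j$ dimensions each, and the other has $L$ blocks with $j$ dimensions each. A sweep makes the overlapping pieces exactly orthogonal, in the spirit of lapped transforms [13]. A random shift of the cuts gains the factor $h$ in Table 2.

**Table 2:** Parameters.

| $L$ | $j$ | $\rho_m$ | $h$ | $\Lambda$ |
|---|---|---|---|---|
| $\lfloor r/k\rfloor$ | $(L+1)k-r$ | $(d/k)^{1/m}$ | $\min\{L,\ln\rho_L\}$ | $j\rho_L+k\rho_{L+1}$ |

**Algorithm 1** LAPPED-PCA

**Input:** A matrix $A$, a matrix $X$ of rank at most $k$, and a rank $r$.

1. **Sort:** Order the columns so that their $\ell_p$-norms in $A-X$ are nonincreasing. Let $V_0$ be the row space of $X$.
2. **Sample:** Draw $u$ uniformly from $[0,h/2]$. Put $a_l=ke^{-u}(e\rho_{L+1})^l$ and $b_l=ke^{-u}(e\rho_L)^l$.
3. **Cut:** Let $I_1,\dots,I_{2L}$ be the intersections of $[d]$ with $(0,a_1],(a_1,b_1],(b_1,a_2],\dots,(a_L,b_L]$. Put $I_0=I_{2L+1}=\emptyset$. Let $k_t=k-j$ for even $t$ and $k_t=j$ for odd $t$.
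4. **Sweep:** For $t=0,\dots,2L$:
   - Let $Y_t=V_t|_{I_t\cup I_{t+1}}$.
   - Choose a uniformly random subspace $Y_t'$ of $\{y\in Y_t:y|_{I_t}=0\}$ of dimension $\max\{\dim Y_t-k_t,0\}$.
   - Let $W_t$ be the orthogonal complement of $Y_t'$ in $Y_t$, and let $V_{t+1}=(I-\Pi_{W_t})V_t$.
5. **Output:** $\Pi=\sum_t\Pi_{W_t}$, in the original column order.

**Theorem 6.** *Fix $p\in[1,2)$, and let $k\le r\le ck\ln(d/k)$.*

*(i) LAPPED-PCA runs in polynomial time and outputs an orthogonal projection of rank at most $r$ with*
$$\mathbb E\|A-A\Pi\|_p\le C\Lambda^\gamma h^{-1/p}\|A-X\|_p.$$
*Hence $\alpha_p(k,r,d)\le C\Lambda^\gamma h^{-1/p}$.*

*(ii) Conversely,*
$$\alpha_p(k,r,d)\ge\frac ch\Big(\frac jk(k\rho_L)^\gamma+(k\rho_{L+1})^\gamma\Big).$$

*(iii) For $p=1$, we have $\alpha_1(k,r,d)=\Theta(\sqrt\Lambda/h)$.*

In particular, $\alpha_p(k,r,d)=\Theta(d^{\gamma/\lfloor r/k\rfloor})$ for fixed $k$ and $r$. The exponent improves only when $r$ reaches a new multiple of $k$.

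**Remark 1** (Finding $X$). For $p=1$, a rank-$k$ matrix $X$ with error $\mathsf{poly}(k)\cdot\mathsf{OPT}_k(A)$ can be found in polynomial time [12, Appendix C]. With this $X$, Algorithm 1 is within $\mathsf{poly}(k)$ of the optimal factor.

**Remark 2** (Polylogarithmic factors). For $k\le\mathsf{polylog}(d)$, the rank needed for a factor $\mathsf{polylog}(d)$, as sought in [2], is $\Theta(k\ln d/\ln\ln d)$. The hard matrices in (ii) have only $O(r)$ rows.

### 3.2 Extension to Constant Factors

At rank $ck\ln(d/k)$, the factor no longer depends on $d$. Removing its dependence on $k$ takes exponentially more rank, and the two costs multiply.

**Theorem 7.** *(i) If $\alpha\ge1$, $d\ge4^{k+1}$ and $\alpha_1(k,r,d)\le\alpha$, then*
$$r\ge c\,e^{ck/\alpha^2}\,\frac{\ln d}{\ln(2\alpha)}.$$
*(ii) If $d\ge2$ and $r\ge(Ck)^{k/2}\ln d$, then $\alpha_1(k,r,d)\le3$.*

The exponential in (i) comes from the Rademacher subspace, as in [9]. The grouping of coordinates in (ii) adapts the partition argument of [16].

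## 4 Differentially Private Robust Principal Component Analysis

For a subspace $V$, let $s_A(V)$ be the least value of $\|A-X\|_p$ over matrices $X$ with rows in $V$. Let $\mu$ be the uniform measure on $k$-dimensional subspaces. Our algorithm, PRIVATE-PCA, draws $V$ with $\mu$-density proportional to $e^{-\varepsilon s_A(V)/2}$ and outputs $\Pi\sim\mathcal D_V$.

The exponential mechanism over subspaces was used for bounded data in [4]. The usual analysis would give an error that grows with $\log\|A\|_p$. We avoid this by proving a doubling inequality for $\mu$.

**Theorem 8.** *Let $p\in[1,2)$, $k\le r$ and $k<d$. PRIVATE-PCA is $\varepsilon$-differentially private and outputs an orthogonal projection of rank at most $r$. For every $A$ and every $\eta\in(0,1/2]$,*
$$\mathbb E\|A-A\Pi\|_p\le\alpha_p(k,r,d)\left((1+\eta)\,\mathsf{OPT}_k(A)+\frac{Ckd\ln(d/\eta)}{\varepsilon}\right).$$

In particular, for $p=1$ and a suitable $r=O(k\ln(ed/k))$, the error is $O(\sqrt k)\,\mathsf{OPT}_k(A)+\widetilde O(k^{3/2}d/\varepsilon)$. Both terms are smaller than those stated in [2], and the privacy is pure. We do not claim that PRIVATE-PCA runs in polynomial time.

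**Extension to other models of differential privacy.** In the streaming, continual release and local models, the data may be unavailable once a subspace has been released. Algorithm 2 needs only the subspace. Its removal rule resembles the outlier removal of Dunagan and Vempala [6], but its guarantee does not depend on bit complexity.

**Algorithm 2** ORTHOGONALIZE

**Input:** A subspace $V\subseteq\mathbb R^d$ of dimension at most $k\le d$, and an integer $L\ge1$.

1. **Initialization:** Put $B_1=[d]$, $B_2=\dots=B_L=\emptyset$, and $\kappa=1+2\sqrt{k(\rho_L+\ln(1+d/k))}$.
2. **Remove:** For $l=1,\dots,L-1$: while some $i\in B_l$ has $\|\Pi_{V|_{B_l}}e_i\|_1>\kappa$, move $i$ to $B_{l+1}$.
3. **Output:** $\Pi=\sum_l\Pi_{V|_{B_l}}$.

**Theorem 9.** *ORTHOGONALIZE runs in deterministic polynomial time. Its output lies in $\mathcal P_{Lk}(V)$ and satisfies $\|\Pi\|_{p\to p}\le\kappa^{2|\gamma|}$ simultaneously for all $p\in[1,\infty]$.*

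Thus, if a private algorithm in any model releases a rank-$k$ matrix $X$, applying Algorithm 2 to its row space gives $\|A-A\Pi\|_p\le(1+\kappa^{2|\gamma|})\|A-X\|_p$ with no further privacy loss.

## 5 Discussion

Requiring an orthogonal projection changes robust PCA by a power of the dimension. For $p=1$, we have determined this price up to constants until the dependence on $d$ disappears.

Three gaps remain. For $1<p<2$, our bounds give the exact exponent of $d$, but they differ by $h^{1-1/p}$ when $k$ divides $r$, and can differ by a further power of $k/j$ otherwise. For constant factors, the rank lies between $2^{\Omega(k)}\ln d$ and $2^{O(k\ln2k)}\ln d$. Finally, we have not shown that the additive error of Theorem 8 is optimal or attainable in polynomial time.

# Supplementary Material

## A Auxiliary Lemmas

Put $\beta=p\gamma=1-p/2$.

**Lemma 10.** *If the range of an orthogonal projection $Q$ is supported on at most $b$ coordinates, then $\|Qx\|_p^p\le\sum_i(bQ_{ii})^\beta|x_i|^p$.*

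*Proof.* We have $\|Qx\|_p\le b^\gamma\|Qx\|_2$. Write $\|Qx\|_2=\langle x,w\rangle$ with $w$ in the range of $Q$ and $\|w\|_2\le1$. Since $w_i^2\le Q_{ii}$, we have $|w_i|\le Q_{ii}^\gamma(w_i^2)^{1-1/p}$. Hölder's inequality gives $\langle x,w\rangle^p\le\sum_iQ_{ii}^\beta|x_i|^p$. □

The next lemma uses the quadratic chirp construction of [1].

**Lemma 11.** *There are $N\in\{k,k+1\}$ and matrices $G_0,G_1,\ldots\in\mathbb R^{N\times k}$ with orthonormal columns such that, for $l\ne m$, all entries of $G_lG_m^\top$ have absolute value at most $4|l-m|/\sqrt k$.*

*Proof.* Let $q=\lceil k/2\rceil$ and $\omega=e^{2\pi\mathrm i/q}$. Consider the unitary matrices $F_l=(q^{-1/2}\omega^{ax+lx^2})_{a,x\in\mathbb Z_q}$. For an integer $b\ne0$, expanding the square gives
$$\Big|\sum_x\omega^{ax+bx^2}\Big|^2\le q\cdot\#\{y\in\mathbb Z_q:2by=0\}\le2|b|q.$$
So the entries of $F_lF_m^*$ have modulus at most $\sqrt{2|l-m|/q}$. Regard $F_l$ as a real orthogonal matrix of order $N=2q$, and let $G_l$ consist of its first $k$ columns. At most one column is dropped, which changes each entry of the product by at most $1/q$. □

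The following property of random subspaces is standard [10, 3].

**Lemma 12.** *For $N\ge100k$, there is $G\in\mathbb R^{N\times k}$ with orthonormal columns and the following property. For every integer $s\in[k,N]$, any set of at most $s$ rows of $G$ has spectral norm at most $\eta_s:=C_0(s/N)^{1/4}$, and*
$$\|G^\top y\|_2\le\eta_s\big(\|y\|_2+\|y\|_1/\sqrt s\big)\quad\text{for all }y.$$
*Here $C_0$ is an absolute constant.*

*Proof.* Let $\Gamma$ be an $N\times k$ Gaussian matrix. Apply Fact 4 to each set of $s$ rows with $t^2=6s\ln(eN/s)$. The total failure probability is at most $\sum_{s\ge1}e^{-2s}<1/2$. Also $\sigma_{\min}(\Gamma)\ge\sqrt N/2$ with probability above $1/2$. When all these bounds hold, $G=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ satisfies the first assertion.

For the second, split the coordinates of $y$ into groups of $s$ by decreasing magnitude. The $\ell_2$-norm of each group after the first is at most $s^{-1/2}$ times the $\ell_1$-norm of its predecessor. Sum over the groups. □

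**Lemma 13** (Doubling). *If $\mathsf{rank}(X)\le k<d$, $t>0$ and $m\ge1$, then*
$$\mu(s_X\le mt)\le(Cd^2m)^{kd}\,\mu(s_X\le t).$$

*Proof.* Let $x_a$ be the rows of $X$, and put $f(V)=(\sum_a\|x_a-\Pi_Vx_a\|_2^p)^{1/p}$. Then $f\le s_X\le\sqrt d\,f$.

Generate $V\sim\mu$ as the orthogonal complement of the range of a $d\times(d-k)$ Gaussian matrix $\Gamma$. Use an orthonormal basis whose first $k$ vectors span a space containing every $x_a$. In this basis, let $\Gamma_1$ be the first $k$ rows of $\Gamma$ and $\Gamma_2$ the remaining square matrix. The quantity $\phi=(\sum_a\|\Gamma^\top x_a\|_2^p)^{1/p}$ is a seminorm of $\Gamma_1$, and
$$\sigma_{\min}(\Gamma_2)f(V)\le\phi\le\|\Gamma\|f(V).$$

By rotation invariance, $V$ is independent of $\|\Gamma\|$. Also $\phi$ is independent of $\Gamma_2$. Hence Fact 4 gives
$$\mu(s_X\le mt)\le2\Pr[\phi\le C\sqrt d\,mt],\qquad\Pr[\phi\le ct/d]\le2\mu(s_X\le t).$$
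The density of $\Gamma_1$ decreases along rays, so a change of variables gives $\Pr[\phi\le\lambda z]\le\lambda^{kd}\Pr[\phi\le z]$ for $\lambda\ge1$. Combine the three inequalities. □

## B Missing Proofs

We abbreviate $\alpha_p=\alpha_p(k,r,d)$.

### B.1 Proof of Lemma 5

Write $A=X+E$ with $X$ optimal, and let $V$ be the row space of $X$. Then $A-A\Pi=E-E\Pi$ for all $\Pi\in\mathcal P_r(V)$, which proves "$\le$".

Conversely, given $V$ and $E$, form $A_t$ by stacking $t$ times a basis of $V$ on top of $E$. Then $\mathsf{OPT}_k(A_t)\le\|E\|_p$, so some $\Pi_t$ of rank at most $r$ has error at most $\alpha_p\|E\|_p$ on $A_t$. Any limit point of $\Pi_t$ as $t\to\infty$ lies in $\mathcal P_r(V)$ and obeys the same bound on $E$.

Finally, apply the minimax theorem to the continuous payoff $\|x-\Pi x\|_p^p$ on the compact set $\{\|x\|_p=1\}\times\mathcal P_r(V)$. A finitely supported distribution on $x$ corresponds to a matrix $E$ with $\|E\|_p=1$, and such distributions are weakly dense. So the value is at most $\alpha_p^p$, which yields $\mathcal D_V$. The valid pairs $(V,\mathcal D_V)$ form a compact set, so $\mathcal D_V$ can be chosen measurably in $V$. □

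### B.2 Proof of Theorem 6(i)

By the assumption on $r$, we may take $\rho_L$ larger than any given constant. In particular $h\ge1$. Since $u\le L$, $u\le\frac12\ln\rho_L\le\ln\rho_{L+1}$, and $l/L\le(l+1)/(L+1)$ for $l\le L$, we have
$$k\le a_1\le b_1\le a_2\le\dots\le b_L\le a_{L+1},\qquad b_L\ge d.$$
Thus the sets $I_t$ partition $[d]$. Write $\Pi_t=\Pi_{W_t}$.

**Claim 14.** *The sweep is well defined and $\Pi\in\mathcal P_r(V_0)$. Moreover, $\mathbb E[(\Pi_1)_{ii}\mid u]\le j/k$ for $i\in I_1$.*

*Proof.* We show by induction that $V_t$ vanishes on $I_s$ for $s<t$ and that $\dim V_t|_{I_t}\le k_t$. This is trivial for $t=0$. Given the statement for $t$, the vectors of $Y_t$ that vanish on $I_t$ have codimension at most $k_t$, so $Y_t'$ exists. For $v\in V_t$, the restriction of $v-\Pi_tv$ to $I_t\cup I_{t+1}$ lies in $Y_t'$. That space vanishes on $I_t$ and has dimension at most $k-k_t=k_{t+1}$. This completes the induction.

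It follows that $V_{2L+1}=0$, so $V_0\subseteq\sum_tW_t$. Nonconsecutive spaces $W_t$ have disjoint supports. For $w\in W_{t-1}$ and $v\in V_t$, we have $\langle w,v|_{I_t\cup I_{t+1}}\rangle=\langle w,v\rangle=0$, so consecutive spaces are also orthogonal. The total dimension is at most $(L+1)(k-j)+Lj=r$.

Finally, $W_1|_{I_1}\subseteq Y_0'$. The $i$-th diagonal entry of a projection is the maximum of $w_i^2$ over the unit ball of its range, so $(\Pi_1)_{ii}\le(\Pi_{Y_0'})_{ii}$ for $i\in I_1$. The space $Y_0'$ is uniformly random in $Y_0$, and its dimension is at most $(j/k)\dim Y_0$. □

Let $E=A-X$, and let $w_i$ be the $p$-th power of the $\ell_p$-norm of its $i$-th column. Put $z_{2l}=a_{l+1}$ and $z_{2l-1}=b_l$, so that $W_t$ is supported in $[1,z_t]$. Spaces of the same parity have disjoint supports, so Lemma 10 gives
$$\|E\Pi\|_p^p\le2\sum_iw_i\sum_t\big(z_t(\Pi_t)_{ii}\big)^\beta.$$
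Since $w$ is nonincreasing, it is a nonnegative combination of the vectors $\mathbf 1_{[s]}/s$ with total coefficient $\|E\|_p^p$. It therefore suffices to bound, for each $s\in[d]$, the expectation of
$$T_s=\frac1s\sum_{i\le s}\sum_t\big(z_t(\Pi_t)_{ii}\big)^\beta.$$

Suppose $s\ge k$. Let $a(s)$ and $b(s)$ be the first members of the two sequences that are at least $s$. By concavity, $\frac1s\sum_{i\le s}(\Pi_t)_{ii}^\beta\le(k_t/s)^\beta$. Only blocks that meet $[s]$ contribute, and each sequence grows by a factor at least $e$. Hence
$$T_s\le C\big(k\,a(s)/s\big)^\beta+C\big(j\,b(s)/s\big)^\beta.\tag{1}$$

The variable $\ln(b(s)/s)$ lies in $[0,\ln(e\rho_L)]$ and is congruent to $\ln(k/s)-u$ modulo $\ln(e\rho_L)$. The range of $u$ is shorter than this modulus, so the variable has density at most $2/h$. Thus
$$\mathbb E\,(b(s)/s)^\beta\le\frac{2(e\rho_L)^\beta}{\beta h}.$$
The same argument applies to $a(s)$ with $\rho_{L+1}$. We obtain $\mathbb ET_s\le C\Lambda^\beta/h$.

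If $s<k$, then $[s]\subseteq I_1$ and only $t=0,1$ contribute. Claim 14 and Jensen's inequality give $\mathbb E[T_s\mid u]\le a_1^\beta+(jb_1/k)^\beta$. Up to a constant, this is the right side of (1) at $s=k$, so the same bound holds.

Therefore $\mathbb E\|E\Pi\|_p^p\le C\Lambda^\beta h^{-1}\|E\|_p^p$. Since $A-A\Pi=E-E\Pi$ and $\Lambda^\beta/h\ge\rho_L^\beta/\ln\rho_L\ge\beta$, part (i) follows. □

### B.3 Proof of Theorem 6(ii)

**The hard instances.** All our lower bounds use the following construction. Take matrices $G_0,\dots,G_M\in\mathbb R^{N\times k}$ with orthonormal columns, and an integer $\rho\ge2$ with $2N\rho^M\le d$. Let $J_l:\mathbb R^N\to\mathbb R^d$ repeat each coordinate $\rho^l$ times and multiply by $\rho^{-l/2}$, using disjoint coordinates for different $l$. Each $J_l$ is a Euclidean isometry, and $J_lJ_l^\top$ averages over groups of coordinates. Hence
$$\|J_ly\|_p=\rho^{\gamma l}\|y\|_p,\qquad\|z\|_p^p\ge\sum_l\rho^{\beta l}\|J_l^\top z\|_p^p.$$

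Let $V$ be the range of $\sum_lJ_lG_l$. Let $E$ have the $(M+1)N$ rows $x_{l,i}=\rho^{-\gamma l}J_le_i$, each of unit $\ell_p$-norm. By Lemma 5, there is $\Pi\in\mathcal P_r(V)$ for which the average of $\|\Pi x_{l,i}\|_p$ is at most $1+\alpha_p$.

Let $P$ be the matrix with blocks $P_{lm}=J_l^\top\Pi J_m$. Then
$$0\preceq P\preceq I,\qquad\mathsf{rank}(P)\le r,\qquad\sum_mP_{lm}G_m=G_l.\tag{2}$$
Taking inner products with $G_l$ and summing gives
$$(M+1)k=\sum_{l,m}\langle P_{lm},G_lG_m^\top\rangle.\tag{3}$$
For $p=1$, the bound on the average implies
$$\sum_{l,m}\rho^{(m-l)/2}\|P_{ml}\|_1\le(1+\alpha_1)(M+1)N.\tag{4}$$

For general $p$ and each $t\ge1$ with $l+t\le M$, we have $\|\Pi x_{l,i}\|_p\ge\rho^{\gamma t}N^{1/p-1}\|P_{l+t,l}e_i\|_1$. Combine these inequalities with weights $2^{-t}$. If $\rho^\gamma\ge4$, then $2^{-t}\rho^{\gamma t}\ge t\rho^\gamma/2$, and so
$$1+\alpha_p\ge\frac{\rho^\gamma N^{1/p-2}}{4(M+1)}\sum_{l\ne m}|l-m|\,\|P_{lm}\|_1.\tag{5}$$

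In Theorem 6 we have $r\le d/2$. Every projection $Q$ of rank at most $r$ then has $\|I-Q\|_p^p\ge\|I-Q\|_F^2\ge d/2$. Taking $A=I$ shows that $\alpha_p\ge1/2$, so $1+\alpha_p\le3\alpha_p$.

**Choice of parameters.** Let $L\le M\le2L$, use the matrices of Lemma 11, and put $\rho=\lfloor(d/2N)^{1/M}\rfloor$. Since $\rho_M\ge\sqrt{\rho_L}$ is large, $\rho\ge\rho_M/8$ and $\rho^\gamma\ge4$. The diagonal terms in (3) sum to at most $\operatorname{tr}P\le r$. Therefore
$$(M+1)k-r\le\frac4{\sqrt k}\sum_{l\ne m}|l-m|\,\|P_{lm}\|_1,$$
and (5) gives
$$\alpha_p\ge c\,\frac{(M+1)k-r}{(M+1)k}\,(k\rho_M)^\gamma.\tag{6}$$

First take $M=L+t$ with $t=\lceil L/h\rceil$. The fraction in (6) is at least $t/(2L+1)\ge1/(3h)$. Also $\ln(\rho_{L+1}/\rho_M)\le(t-1)\ln\rho_L/L\le1$, because $t=1$ when $h=L$. Hence
$$\alpha_p\ge c\,(k\rho_{L+1})^\gamma/h.\tag{7}$$
If $h<L$, then $\ln(\rho_L/\rho_{L+1})=\ln\rho_L/(L+1)<1$, so (7) already implies (ii). If $h=L$, the remaining term of (ii) is (6) with $M=L$. □

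### B.4 Proof of Theorem 6(iii)

The upper bound is part (i). If $h<L$, then $\Lambda\le(e+1)k\rho_{L+1}$ and (7) suffices. It remains to show that
$$\alpha_1\ge c\sqrt{j\rho_L}/L\qquad\text{when }\rho_L\ge e^L.\tag{8}$$

**Setup.** Put $s_0=k$, $s_1=kL^{16}$, $s_2=kL^{20}$ and $N=Ds_2$. Here $D\ge100$ is an integer constant with $\eta:=C_0D^{-1/4}\le1/160$. Lemma 12 gives $G$ with
$$\eta_{s_0}=\eta/L^5,\qquad\eta_{s_1}=\eta/L,\qquad\eta_{s_2}=\eta.$$
Use the hard instance with $M=L$, all $G_l=G$, and $\rho=\lfloor(d/2N)^{1/L}\rfloor$. Since $(2N/k)^{1/L}\le C$, we have $\rho\ge c\rho_L\ge ce^L$.

Call a block $(l,m)$ *near* if $|l-m|=1$ and *far* if $|l-m|\ge2$. The *weight* of a row of $P$ is its $\ell_1$-norm in near blocks plus $L^8$ times its $\ell_1$-norm in far blocks. Let $S$ be the total weight. Since $\sqrt\rho\ge cL^8$, inequality (4) gives $\alpha_1\ge c\sqrt\rho\,S/(LN)$. So (8) will follow from
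$$S\ge s_2\sqrt j.$$

Let $\mathbf G=\operatorname{diag}(G,\dots,G)$ and $K=\mathbf G^\top P\mathbf G$. Let $\nu$ be the number of eigenvalues of $K$ below $1/2$. The matrix $K$ has order $(L+1)k$ and rank at most $r$, so $\nu\ge j$.

For $s\in\{s_1,s_2\}$, obtain $Q_s$ from $P$ by zeroing the $s$ rows of largest weight and the corresponding columns. Let $O_s$ be $Q_s$ with its diagonal blocks zeroed. Each surviving row has weight at most $S/s$, so the squares of the surviving weights sum to at most $S^2/s$. The two assertions of Lemma 12, the second applied to each row of each block, give
$$\|\mathbf G^\top Q_s\mathbf G-K\|\le2\eta_s,\qquad\|O_s\mathbf G\|_F\le\eta\big(\|O_s\|_F+S/s\big).\tag{9}$$

**Claim 15.** *For $s\in\{s_1,s_2\}$, we have $\|O_s\|_F\le4\sqrt\nu+S/s$.*

*Proof.* Write $Q=Q_s$. The rank bound lets us almost reconstruct $Q$ from $Q\mathbf G$. Let $f(x)=1/\max\{x,1/4\}$, and define
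$$\mathcal N(Q)=Q\mathbf G\,f(\mathbf G^\top Q\mathbf G)\,\mathbf G^\top Q.$$
With $B=Q^{1/2}\mathbf G$ and $Z=Bf(B^\top B)B^\top$, we have $0\preceq Z\preceq I$ and $Q-\mathcal N(Q)=Q^{1/2}(I-Z)Q^{1/2}$.

By (9), at least $(L+1)k-\nu$ eigenvalues of $B^\top B$ are at least $1/4$. So $Z$ is the identity on a subspace of that dimension inside the range of $Q$. That range has dimension at most $(L+1)k$. Hence $Q-\mathcal N(Q)$ has rank at most $\nu$ and norm at most $1$, and so $\|Q-\mathcal N(Q)\|_F\le\sqrt\nu$.

Let $\Sigma=\operatorname{diag}(\pm I_N,\dots,\pm I_N)$ and $Q'=\Sigma Q\Sigma$. Then $\mathcal N(Q')=\Sigma\mathcal N(Q)\Sigma$, so the same bound holds for $Q'$.

The function $f$ is bounded by $4$ and is $16$-Lipschitz. It is also $16$-Lipschitz on symmetric matrices in the Frobenius norm, as one sees by expanding in the two eigenbases. Changing the three factors of $\mathcal N$ one at a time gives $\|\mathcal N(Q)-\mathcal N(Q')\|_F\le24\|(Q-Q')\mathbf G\|_F$. Each block of $Q-Q'$ is zero or twice the corresponding block of $O_s$. Thus
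$$\|Q-Q'\|_F\le2\sqrt\nu+48\|O_s\mathbf G\|_F.$$
For uniformly random signs, $\mathbb E\|Q-Q'\|_F^2=2\|O_s\|_F^2$, so the right side also bounds $\|O_s\|_F$. Substitute (9) and use $48\eta\le1/2$. □

**Bounding $\nu$.** For a block matrix $Y$, let $\Delta(Y)$ have off-diagonal blocks $-Y_{lm}$ and diagonal blocks $\sum_{m\ne l}Y_{lm}$. By (2), $\sum_mK_{lm}=I$, so $\Delta(K)=I-K$.

Let $Y=Y^{\rm near}+Y^{\rm far}$, where $Y^{\rm near}$ consists of the near blocks of $\mathbf G^\top O_{s_2}\mathbf G$ and $Y^{\rm far}$ of the far blocks of $\mathbf G^\top O_{s_1}\mathbf G$. By (9), in each block row or block column of $K-Y$, the norms of the off-diagonal blocks sum to at most $6\eta$. Hence $\|\Delta(K)-\Delta(Y)\|\le12\eta<1/4$. Since $I-K$ has $\nu$ singular values above $1/2$,
$$\sqrt\nu/4\le\|\Delta(Y)\|_F\le3\|Y^{\rm near}\|_F+2L\|Y^{\rm far}\|_F.\tag{10}$$

By (9) and Claim 15,
$$\|Y^{\rm near}\|_F\le\eta\big(4\sqrt\nu+2S/s_2\big).$$
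For the far blocks, apply Lemma 12 with $s_0$. The far part of a row has $\ell_1$-norm at most $L^{-8}$ times its weight, and $L^8\sqrt{s_0s_1}=s_1$. Therefore
$$\|Y^{\rm far}\|_F\le\frac\eta{L^5}\Big(\|O_{s_1}\|_F+\frac{S}{s_1}\Big)\le\frac\eta L\big(4\sqrt\nu+2S/s_2\big).$$
Now (10) gives $\sqrt\nu/4\le5\eta(4\sqrt\nu+2S/s_2)$. Since $\eta\le1/160$, we obtain $S\ge2s_2\sqrt\nu\ge2s_2\sqrt j$. This proves (8). □

### B.5 Proof of Theorem 7

**(i)** Put $\bar\alpha=1+\alpha$, $N=2^k$ and $\rho=\lceil64\bar\alpha^2\rceil$. Let $M\ge0$ be the largest integer with $2N\rho^M\le d$. Then $M+1\ge\ln d/(2\ln\rho)$. Use the hard instance with every $G_l$ equal to the matrix $G$ whose rows are $x/\sqrt N$ for $x\in\{\pm1\}^k$.

The entries of $GG^\top$ have absolute value at most $k/N$. By (4), the off-diagonal terms of (3) therefore sum to at most $(M+1)k/4$. In the diagonal terms, the entries of $GG^\top$ of absolute value at most $k/(4\bar\alpha N)$ contribute at most another $(M+1)k/4$, again by (4).

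By Hoeffding's inequality, the remaining entries form a matrix $Z$ with $\|Z\|_F^2\le2k^2e^{-k/(32\bar\alpha^2)}$. Since $\|P\|_F^2\le r$,
$$(M+1)k/2\le\sum_l\langle P_{ll},Z\rangle\le\sqrt{(M+1)r}\,\|Z\|_F.$$
Hence $r\ge\frac18(M+1)e^{k/(32\bar\alpha^2)}$.

**(ii)** Fix $V$ and $E$ as in Lemma 5. Let $w_i=\|Ee_i\|_1+\|E\|_1/(4d)$. Partition $[d]$ into $O(\ln d)$ sets $B$, on each of which $w_i$ varies by a factor at most $5/4$. It suffices to find, for each $B$, an orthogonal projection $Q_B$ on $\mathbb R^B$ that fixes $V|_B$, has rank at most $(Ck)^{k/2}$, and satisfies $\|Q_B\|_1\le\frac54|B|$. Indeed, $\Pi=\sum_BQ_B$ then has
$$\|E\Pi\|_1\le(5/4)^3\|E\|_1\le2\|E\|_1.$$

Let the columns of $U$ be an orthonormal basis of $V|_B$, and let $u_i$ be the rows of $U$. Take a $\zeta$-net of the unit sphere, of size at most $(3/\zeta)^k$, with $\zeta=(32k)^{-1/2}$. Group the nonzero rows by the net point nearest to their direction. Let $W$ be spanned by the vectors $\sum_{i\in T}\|u_i\|_2e_i$, one for each group $T$. These vectors have disjoint supports, so $\|\Pi_W\|_1\le|B|$. Replacing each row direction by its net point gives a matrix with columns in $W$, so $\|U-\Pi_WU\|_F^2\le k\zeta^2=1/32$.

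Let $V'=\Pi_W(V|_B)$, which has the same dimension as $V|_B$. The orthogonal complement of $V'$ in $W$ is orthogonal to $V|_B$. Hence
$$Q_B=\Pi_W-\Pi_{V'}+\Pi_{V|_B}$$
is an orthogonal projection of rank $\dim W$ that fixes $V|_B$. Finally,
$$\|Q_B-\Pi_W\|_1\le|B|\,\|\Pi_{V|_B}-\Pi_{V'}\|_F=\sqrt2\,|B|\,\|U-\Pi_WU\|_F\le|B|/4.\qquad\square$$

### B.6 Proof of Theorem 8

We have $|s_A-s_{A'}|\le\|A-A'\|_p\le\|A-A'\|_1$, so privacy follows from Lemma 3. Applying Lemma 5 to the rows of the residual gives $\mathbb E[\|A-A\Pi\|_p\mid V]\le\alpha_ps_A(V)$. It remains to bound $\mathbb Es_A(V)$.

Let $X$ be optimal, and write $\mathsf{OPT}=\mathsf{OPT}_k(A)$. Then $s_A\le\mathsf{OPT}+s_X$ and $s_X\le s_A+\mathsf{OPT}\le2s_A$. The normalizing constant satisfies
$$Z=\int e^{-\varepsilon s_A/2}\,d\mu\ge e^{-(\varepsilon\mathsf{OPT}+1)/2}\mu(s_X\le1/\varepsilon).$$
Put $\theta=\eta/2$. By Lemma 13,
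$$\begin{aligned}\mathbb E\,e^{(1-\theta)\varepsilon s_A(V)/2}&\le\frac1Z\int e^{-\theta\varepsilon s_X/4}\,d\mu\\&\le e^{(\varepsilon\mathsf{OPT}+1)/2}\sum_{m\ge1}e^{-\theta(m-1)/4}(Cd^2m)^{kd}\\&\le e^{\varepsilon\mathsf{OPT}/2}(d/\theta)^{Ckd}.\end{aligned}$$
Jensen's inequality gives $(1-\theta)\mathbb Es_A(V)\le\mathsf{OPT}+Ckd\ln(d/\theta)/\varepsilon$. Since $1/(1-\theta)\le1+\eta$, the theorem follows. □

### B.7 Proof of Theorem 9

The sets $B_l$ partition $[d]$, so $\Pi\in\mathcal P_{Lk}(V)$. Each round makes at most $d$ moves, so the running time is polynomial.

Consider a round that starts with $m\ge1$ coordinates. Let $B$ be the current set, let $Q=\Pi_{V|_B}$, and define
$$\Phi(B)=\sum_{a\in B}\ln(1+mQ_{aa}/k).$$
Since $\operatorname{tr}Q\le k$, we always have $0\le\Phi\le m$.

Suppose $i$ is removed. Then $\|Qe_i\|_1>1$, so $Q_{ii}<1$. By the Sherman–Morrison formula, each other diagonal entry $Q_{aa}$ increases by $Q_{ai}^2/(1-Q_{ii})\ge Q_{ai}^2$. We have $Q_{ai}^2\le Q_{aa}$, and $\ln(1+z)\ge z/2$ on $[0,1]$. By Cauchy–Schwarz, the surviving terms of $\Phi$ thus gain at least
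$$\frac12\sum_{a\ne i}\frac{Q_{ai}^2}{Q_{aa}+k/m}\ge\frac{\big(\sum_{a\ne i}|Q_{ai}|\big)^2}{4k}\ge\frac{(\kappa-1)^2}{4k}=\rho_L+\ln(1+d/k).$$
The removed term is at most $\ln(1+d/k)$. Each removal therefore raises $\Phi$ by at least $\rho_L$, and the round removes at most $m/\rho_L$ coordinates.

It follows that $|B_L|\le d/\rho_L^{L-1}=k\rho_L$, so the columns of the last block have $\ell_1$-norm at most $\sqrt{k\rho_L}\le\kappa$. The other blocks satisfy the bound $\kappa$ by the stopping rule. Since $\Pi$ is symmetric, $\|\Pi\|_{\infty\to\infty}=\|\Pi\|_{1\to1}\le\kappa$. Riesz–Thorin interpolation with $\|\Pi\|_{2\to2}\le1$ completes the proof. □
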